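\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Pareto Fronts and Polynomial Images]
{Pareto Fronts and Polynomial Images of Euclidean Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
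We determine which sets occur as Pareto fronts, epigraph sets and
proper weight sets of unconstrained multi-objective polynomial optimization.
Apart from the evident order and convexity properties,
they only need to be semialgebraic.
Every constrained problem with $m$ objectives has the same
(weakly) Pareto values as an unconstrained one in $m+1$ variables,
and this number is optimal for realizing epigraph sets.
The method also applies to Gamboa's problem of describing
the polynomial images of Euclidean spaces.
We solve it for all convex sets and for generic systems of inequalities.
A convex semialgebraic set is a polynomial image exactly when
every linear function bounded on it is constant on it.
A set given by generic polynomial inequalities is a polynomial image
exactly when it is connected and its set of points at infinity
is nonempty and connected.
Moreover, every polynomial image of dimension $d$ is an image of $\re^{d+1}$.
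\end{abstract}

\maketitle

\section{Introduction}

Let $f_1,\ldots,f_m$ be real polynomials in $x\in\re^n$
and let $K\subseteq\re^n$ be a nonempty semialgebraic set.
They give the multi-objective optimization problem (MOP)
\begin{equation}\label{mop}
\left\{\begin{array}{rl}
\min & f(x):=(f_1(x),\ldots,f_m(x))\\
\mathit{s.t.} & x\in K.
\end{array}\right.
\end{equation}
It is called {\it unconstrained} if $K=\re^n$.
Inequalities between vectors are understood entrywise.

\begin{definition}
A point $x^*\in K$ is a {\it Pareto point} if
$f(x)\le f(x^*)$ and $x\in K$ imply $f(x)=f(x^*)$.
It is a {\it weakly Pareto point} if $f(x)<f(x^*)$ holds for no $x\in K$.
The vector $f(x^*)$ is then a (weakly) {\it Pareto value}.
The Pareto values form the {\it Pareto front}.
\end{definition}

Nie and Yang \cite{NY} asked for a description of the set of
(weakly) Pareto values. They studied it through the {\it epigraph set}
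and the {\it proper weight set}
\[
\mU:=f(K)+\re^m_+,\qquad
\mW:=\Big\{0\ne w\in\re^m_+:\ \inf_{x\in K}w^Tf(x)>-\infty\Big\}.
\]
They represented the interior of $\conv(\mU)$ by moments, and they gave
sufficient conditions for nonexistence of proper weights and of (weakly) Pareto points.
For a given MOP, the front can be approximated by semidefinite relaxations
\cite{MHL} or studied by elimination \cite{RVDD}.
Existence of Pareto points is treated in \cite{KPT} for unconstrained problems,
and in \cite{JLP} under nondegeneracy at infinity.
We consider the inverse problem: which sets can occur?

All the above sets are determined by the {\it objective set} $f(K)$.
When constraints are allowed, it can be any nonempty semialgebraic set.
Without constraints it is much more special.

\begin{definition}
A set $S\subseteq\re^m$ is a {\it polynomial image} if
$S=f(\re^n)$ for some $n$ and some polynomial map $f:\re^n\to\re^m$.
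\end{definition}

Characterizing polynomial images is a problem posed by Gamboa in 1990
(see \cite{FG}). One motivation comes from optimization:
if a feasible set is a polynomial image,
then a single substitution removes its constraints for all objectives.
Several obstructions are known.
A polynomial image is connected, and every polynomial bounded on it is constant on it.
Fernando and Ueno \cite{FUinf} proved that its set of points at infinity is connected.
The positive results we know of concern particular families:
sets of dimension one \cite{F1}, the open quadrant and complements of finite sets \cite{FG},
convex polyhedra and their interiors \cite{FGU},
and complements of convex polyhedra and balls \cite{FUcomp}.
Images of Euclidean spaces under Nash maps are characterized in \cite{FNash},
and polynomial images of closed balls are studied in \cite{FUball}.
Neither of these two problems involves the behavior of polynomials at infinity.

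We address the following questions.
\begin{itemize}
\item Which sets are Pareto fronts, epigraph sets or proper weight sets of
unconstrained MOPs? Do the obstructions for polynomial images restrict them?
\item How many variables are needed?
\item Which sets are objective sets of unconstrained MOPs?
When are the known obstructions the only ones?
\end{itemize}

\subsection*{Contributions}

Section~\ref{sc:remove} gives the main tool.
It reduces the construction of a polynomial map onto $S$
to finding, separately for each point of $S$, a polynomial curve that starts there and
goes to infinity inside $S$. The curves only need to have bounded degree and a common
behavior at infinity (Theorem~\ref{thm:tool}). We also show that
every polynomial image of dimension $d$ is an image of $\re^{d+1}$
(Theorem~\ref{thm:dim}). This was known for $d=1$ \cite{F1}.

Section~\ref{sc:pareto} answers the first two questions.
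Every MOP has an exact unconstrained reformulation, without any constraint qualification
(Theorem~\ref{thm:reform}). The Pareto fronts of unconstrained MOPs are precisely
the semialgebraic sets whose points are pairwise incomparable.
Their epigraph sets are precisely the nonempty semialgebraic sets with $\mU+\re^m_+=\mU$.
Their proper weight sets are precisely the convex semialgebraic cones in
$\re^m_+\setminus\{0\}$ (Theorem~\ref{thm:pareto}).
Every epigraph set can be realized with $m+1$ variables,
and every closed one with $m$ variables. Both numbers are optimal for $m\ge 2$.

Section~\ref{sc:convex} solves Gamboa's problem for convex sets.
A nonempty convex semialgebraic set is a polynomial image if and only if
every linear function bounded on it is constant on it (Theorem~\ref{thm:convex}).
The set need not be closed, and its boundary is arbitrary.

Section~\ref{sc:regular} solves Gamboa's problem for generic inequalities.
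A set $\{c_1\ge0,\ldots,c_s\ge0\}$ with generic $c_j$ is a polynomial image
if and only if it is connected and its set of points at infinity is nonempty and connected
(Corollary~\ref{cor:generic}). So the converse of the theorem of Fernando and Ueno
holds generically. The underlying Theorem~\ref{thm:regular} allows
arbitrary singularities in a bounded region, as long as the interior is connected and dense.

We do not settle Gamboa's problem for all semialgebraic sets.
We also give no degree bounds, so the results are structural and not algorithmic.
Open questions are listed in Section~\ref{sc:con}.
Section~\ref{sc:pre} collects the known results that we use.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
The symbol $e$ denotes the all-ones vector, and $B(v,r)$ is the open ball with center $v$
and radius $r$. We write $\inte S$, $\cl S$, $\partial S$ for
interior, closure and boundary. A {\it cone} is a set that is invariant
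under multiplication by positive scalars.
For an ideal $I\subseteq\re[x]$, its real zero set is $V(I)$.
A {\it polynomial curve} is a polynomial map $\re\to\re^m$.
For $S\subseteq\re^m$, the set $S_\infty\subseteq\re\mathbb{P}^{m-1}$
is the intersection of the projective closure of $S$, in the Euclidean topology,
with the hyperplane at infinity.

\subsection{Semialgebraic sets}
We use the Tarski--Seidenberg theorem and basic dimension theory freely;
see \cite{BCR}. The following facts are standard.

\begin{itemize}
\item[(F1)] A surjective semialgebraic map $X\to Y$ has a semialgebraic section.
Its image has the same dimension as $Y$.

\item[(F2)] Let $\phi(a,t)$ be a semialgebraic function, with $t\in\re$.
There is an integer $L$, independent of $a$, with the following properties.
If $\phi(a,t)$ is defined for all large $t$, then $|\phi(a,t)|\le t^L$ for all large $t$.
If $\phi(a,t)>0$ for all small $t>0$, then $\phi(a,t)\ge t^L$ for all small $t>0$.
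This is because the graphs of the functions $\phi(a,\cdot)$ lie on
plane curves of bounded degree.

\item[(F3)] Let $X\subseteq\re^n$ be closed and semialgebraic.
Let $p,g$ be polynomials such that $g=0$ on $X\cap\{p=0\}$. Then
$|g(x)|^L\le C(1+\|x\|^2)^M|p(x)|$ on $X$, for some positive integers $C,L,M$
\cite[Proposition~2.6.2, Theorem~2.6.6]{BCR}.
\end{itemize}

A {\it quadrant} of $\re^m$ is a set obtained by prescribing
the sign ($+$, $-$ or $0$) of each coordinate.
We need Hironaka's rectilinearization theorem in the following form.

\begin{theorem}[{\cite[Theorem~0.2]{BM}}]\label{thm:rect}
Let $O\subseteq\re^m$ be semialgebraic and let $X\subseteq\re^m$ be compact.
There are finitely many analytic maps $\varphi_i:\re^m\to\re^m$ and compact sets $X_i$
such that $\bigcup_i\varphi_i(X_i)$ is a neighborhood of $X$
and each $\varphi_i^{-1}(O)$ is a union of quadrants.
\end{theorem}

\subsection{Smooth algebras}
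A finitely generated $\re$-algebra $A$ is {\it smooth} if every homomorphism
$A\to C/J$ of $\re$-algebras, with $J$ a nilpotent ideal, lifts to $C$.
Finite products of smooth algebras are smooth.
For a nonzero $q\in\re[u_1,\ldots,u_d]$, the algebra $\re[u,1/q][s]/(\mu)$
is smooth if $\mu$ is monic in $s$ and its discriminant is invertible.
We refer to \cite[\S17]{EGA} for these facts.

Suppose $\re[x]/I$ is smooth and $k\ge1$.
Lift its identity map to a homomorphism $\re[x]/I\to\re[x]/I^k$,
and let $\rho_i\in\re[x]$ represent the image of $x_i$.
The polynomial map $\rho=(\rho_i)$ satisfies
\begin{equation}\label{retract}
\rho(x)=x\ \ \text{for all } x\in V(I),\qquad
p\circ\rho\in I^k\ \ \text{for all } p\in I.
\end{equation}

\subsection{Polynomial maps}

\begin{theorem}[Fernando and Ueno \cite{FUinf}]\label{thm:FU}
If $S$ is the image of a nonconstant polynomial map $\re^n\to\re^m$,
then $S_\infty$ is nonempty and connected.
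\end{theorem}

\begin{theorem}[Jelonek \cite{Jel}]\label{thm:Jel}
Let $f:\cpx^m\to\cpx^m$ be a dominant polynomial map.
Let $S_f$ be the set of finite limits of $f(x_k)$ with $\|x_k\|\to\infty$.
Then $S_f$ is empty or an algebraic hypersurface,
and it is covered by images of nonconstant polynomial maps $\cpx\to S_f$.
\end{theorem}

\section{Removing constraints}\label{sc:remove}

\subsection{Parametrization in one more dimension}

Motzkin \cite{Mot} showed that a semialgebraic subset of $\re^N$
is the projection of an algebraic subset of $\re^{N+1}$.
We need a smooth algebraic set, in a space whose dimension
does not depend on $N$.

\begin{lemma}\label{lm:param}
Let $\mA\subseteq\re^N$ be semialgebraic, of dimension at most $d$, where $d\ge0$.
There are an ideal $I\subseteq\re[x_0,\ldots,x_d]$ and a polynomial map
$\sigma:\re^{d+1}\to\re^N$ such that $\re[x]/I$ is smooth and $\sigma(V(I))=\mA$.
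\end{lemma}

\begin{proof}
Write $\mA=\bigcup_{i=1}^r\{p_i=0,\ g_{i1}>0,\ldots,g_{il}>0\}$.
It is the projection of the real algebraic set
\[
W:=\bigcup_{i=1}^r\big\{(a,y,i):\ p_i(a)=0,\ y_j^2g_{ij}(a)=1\ (j=1,\ldots,l)\big\}.
\]
The fibers are finite, so $\dim W\le d$.
It suffices to prove the lemma for real algebraic sets $W$.
We use induction on $d$. For $d=0$ the set $W$ is finite,
and interpolation at distinct real numbers gives $\sigma$.

Let $d\ge1$. Let $W_0$ be the union of the $d$-dimensional irreducible
components of $W$, and first assume $W_0\ne\emptyset$.
Let $A$ be the ring of polynomial functions on $W_0$.
By Noether normalization, $A$ is finite over a polynomial subring
$\re[u]=\re[u_1,\ldots,u_d]$. All components of $W_0$ have dimension $d$,
so no nonzero element of $\re[u]$ vanishes on one of them.
Hence $A$ embeds in $A\otimes_{\re[u]}\re(u)$,
which is a product of finite separable field extensions of $\re(u)$.
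This algebra has a primitive element $s\in A$. Its minimal polynomial
\[
\mu(Y)=Y^k+a_1Y^{k-1}+\cdots+a_k
\]
is squarefree. All $a_i$ lie in $\re[u]$,
since $s$ is integral over this integrally closed ring.
After adding a constant to $s$, we can assume $a_k\ne0$.

Choose a nonzero $q\in\re[u]$ that is divisible by $u_1$, by $a_k$
and by the discriminant of $\mu$, and such that
\[
A[1/q]=\re[u,1/q][s]\cong\re[u,1/q][Y]/(\mu).
\]
This algebra is smooth, and $s$ is invertible in it.
Let $\theta:=1/(qs)$. Dividing $\mu(s)=0$ by $s^{k-1}$ gives
\[
s=-\big(a_1+a_2(q\theta)+\cdots+a_k(q\theta)^{k-1}\big),\qquad 1/q=s\theta.
\]
So $A[1/q]$ is generated by $\theta,u_1,\ldots,u_d$.
Let $I_0$ be the kernel of the surjection $\re[x_0,\ldots,x_d]\to A[1/q]$
given by $x_0\mapsto\theta$ and $x_i\mapsto u_i$.
Lifting the coordinate functions of $W_0$, we get a polynomial map $\sigma_0$ with
$\sigma_0(V(I_0))=W_0\setminus\{q=0\}$. Note that $x_1$ is invertible modulo $I_0$.

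Let $W'$ be the union of $W_0\cap\{q=0\}$ and the components of $W$ of dimension less than $d$.
If $W_0=\emptyset$, let $W':=W$, $I_0:=(1)$ and $\sigma_0:=0$.
In both cases $\dim W'\le d-1$.
Apply the induction hypothesis to $W'$ in the $d$ variables $x_0,x_2,\ldots,x_d$,
to get an ideal $I'$ and a map $\sigma_1$.
Let $I_1$ be generated by $I'$ and $x_1$. Then $I_0+I_1=(1)$.
For $I:=I_0\cap I_1$, the Chinese remainder theorem gives
$\re[x]/I\cong\re[x]/I_0\times\re[x]/I_1$, which is smooth.
It also gives a polynomial map $\sigma$ with
$\sigma\equiv\sigma_i$ modulo $I_i$ for $i=0,1$. Then $\sigma(V(I))=W$.
\end{proof}

\begin{theorem}\label{thm:dim}
Every polynomial image of dimension $d$ is a polynomial image of $\re^{d+1}$.
\end{theorem}

\begin{proof}
Let $S=f(\re^n)$. By (F1), there is a semialgebraic set $\mA\subseteq\re^n$
of dimension $d$ with $f(\mA)=S$. For $\sigma$ as in Lemma~\ref{lm:param},
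the map $f\circ\sigma$ sends $\re^{d+1}$ onto $S$.
\end{proof}

\subsection{Escape curves}

Let $S\subseteq\re^m$ be semialgebraic.

\begin{definition}
A polynomial curve $\gamma$ is an {\it escape curve} from $z$ if
$\gamma(0)=z$ and $\gamma(t)\in\inte S$ for all $t>0$.
A polynomial map $\Gamma:\re^N\times\re\to\re^m$ is an {\it absorbing family} for $S$
if for every $r>0$ there is $t_r$ such that
\[
\Gamma(a,t)\in\inte S\quad\text{whenever } \|a\|\le r \text{ and } t\ge t_r.
\]
\end{definition}

The next proof combines a Newton-type correction with a quadratic penalty.
In this respect it resembles Fletcher's smooth exact penalty function \cite{Fle}.
Here the correction has arbitrarily high order,
and the penalty serves as the time along an escape curve.

\begin{theorem}\label{thm:tool}
Let $\Gamma$ be an absorbing family for $S$.
Let $\mA\subseteq\re^N$ be a nonempty semialgebraic set of dimension at most $d$,
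such that $\Gamma(a,\cdot)$ is an escape curve for each $a\in\mA$.
Then there are a real algebraic set $V\subseteq\re^{d+1}$ and polynomial maps
$\sigma:\re^{d+1}\to\re^N$, $F:\re^{d+1}\to\re^m$ such that $\sigma(V)=\mA$ and
\[
F(x)=\Gamma(\sigma(x),0)\ \ \text{for } x\in V,\qquad
F(x)\in\inte S\ \ \text{for } x\notin V.
\]
\end{theorem}

\begin{proof}
Let $I,\sigma$ be as in Lemma~\ref{lm:param} and let $V:=V(I)$.
Let $g_1,\ldots,g_l$ generate $I$ and let $p:=g_1^2+\cdots+g_l^2$.
Consider the closed semialgebraic set
\[
X:=\big\{(y,t)\in\re^{d+1}\times[0,\infty):\ \Gamma(\sigma(y),t)\notin\inte S\big\}.
\]
If $(y,t)\in X$ and $p(y)=0$, then $\sigma(y)\in\mA$ and hence $t=0$.
By (F3), there are positive integers $C,L,M$ with
$t^L\le C(1+\|y\|^2+t^2)^Mp(y)$ on $X$.
Since $\Gamma$ is absorbing, the semialgebraic nondecreasing function
\[
r\mapsto\sup\big(\{0\}\cup\{t:\ (y,t)\in X,\ \|y\|\le r\}\big)
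\]
is finite. So it is bounded by a polynomial in $r$.
Therefore, there is a positive polynomial $P_0$ such that
\begin{equation}\label{badset}
t^L\le P_0(y)\,p(y)\quad\text{for all }(y,t)\in X.
\end{equation}

Let $\rho$ satisfy \eqref{retract} with $k=2L$.
Then $p\circ\rho$ is a polynomial combination of products of $2L$ generators $g_i$,
and $|g_i|\le\sqrt p$. So there is a positive polynomial $P_1$ with
$p(\rho(x))\le P_1(x)p(x)^L$ for all $x$. Define
\[
\Lambda(x):=1+P_0(\rho(x))P_1(x),\qquad
F(x):=\Gamma\big(\sigma(\rho(x)),\ \Lambda(x)p(x)\big).
\]
If $x\in V$, then $\rho(x)=x$ and $p(x)=0$, so $F(x)=\Gamma(\sigma(x),0)$.
If $x\notin V$, then $t:=\Lambda(x)p(x)$ is positive and
\[
t^L\ge\Lambda(x)p(x)^L>P_0(\rho(x))P_1(x)p(x)^L\ge P_0(\rho(x))\,p(\rho(x)).
\]
By \eqref{badset}, $(\rho(x),t)\notin X$. This means $F(x)\in\inte S$.
\end{proof}

\begin{corollary}\label{cor:tool}
If an absorbing family for $S$ contains an escape curve from every point of $S$,
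then $S$ is a polynomial image of $\re^{m+1}$.
\end{corollary}

\begin{proof}
The set of $a$ for which $\Gamma(a,\cdot)$ is an escape curve from a point of $S$
is semialgebraic. It is mapped onto $S$ by $a\mapsto\Gamma(a,0)$.
Apply Theorem~\ref{thm:tool} to the image $\mA$ of a section given by (F1).
\end{proof}

\section{Pareto values and proper weights}\label{sc:pareto}

\subsection{An exact unconstrained reformulation}

For an epigraph set, rays in the direction $e$ are escape curves.

\begin{theorem}\label{thm:reform}
For the MOP \eqref{mop}, let $d:=\dim K$. There are a real algebraic set
$V\subseteq\re^{d+1}$ and polynomial maps $\sigma:\re^{d+1}\to\re^n$,
$F:\re^{d+1}\to\re^m$ such that:
\begin{itemize}
\item[(i)] $\sigma(V)=K$, and $F=f\circ\sigma$ on $V$;
\item[(ii)] for each $x\notin V$ there is $x'\in V$ with $F(x')<F(x)$.
\end{itemize}
The unconstrained MOP with objective $F$ has the same epigraph set,
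proper weights and (weakly) Pareto values as \eqref{mop}.
Its (weakly) Pareto points are mapped by $\sigma$ onto those of \eqref{mop}.
The same epigraph set, proper weights and (weakly) Pareto values
can also be obtained with $m+1$ variables.
\end{theorem}

\begin{proof}
A vector $v$ lies in $\inte\mU$ if and only if $v>f(a)$ for some $a\in K$.
So $\Gamma(a,t):=f(a)+te$ is an absorbing family for $\mU$,
and $\Gamma(a,\cdot)$ is an escape curve for $a\in K$.
Theorem~\ref{thm:tool} with $\mA=K$ gives (i) and (ii).

By (i) and (ii), both problems have the epigraph set $\mU$,
and hence the same proper weights.
By (ii), no point outside $V$ is a weakly Pareto point of $F$.
Whether an attained value is a (weakly) Pareto value depends only on $\mU$.
So $x\in V$ is a (weakly) Pareto point of $F$
if and only if $\sigma(x)$ is one for \eqref{mop}.
For the last claim, use (F1) to replace $K$ by a semialgebraic subset of
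dimension at most $m$ with the same objective set.
\end{proof}

\begin{example}
Consider the objective $(x_1^2,x_2^2)$ with the constraint $x_1x_2=1$.
Its Pareto front is $\{v>0:\ v_1v_2=1\}$. Let
\[
F_1:=x_1^2+(1-x_1x_2)^2,\qquad F_2:=x_2^2(2-x_1x_2)^2+(1-x_1x_2)^2.
\]
Here $x_2(2-x_1x_2)$ is one Newton step for $1/x_1$, and it plays the role of $\rho$.
On the feasible set, $F=(x_1^2,x_2^2)$. The Cauchy--Schwarz inequality gives
\[
F_1F_2\ge\big(x_1x_2(2-x_1x_2)+(1-x_1x_2)^2\big)^2=1\quad\text{on }\re^2.
\]
So the unconstrained MOP with objective $F$ has the same Pareto front.
\end{example}

\subsection{The characterization}

\begin{theorem}\label{thm:pareto}
For unconstrained MOPs with $m$ objectives, the following hold.
\begin{itemize}
\item[(i)] A nonempty set $U\subseteq\re^m$ is an epigraph set if and only if
it is semialgebraic and $U+\re^m_+=U$. In this case $U$ is itself
a polynomial image of $\re^{m+1}$. If $U$ is also closed,
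it is the epigraph set of a problem in $m$ variables.

\item[(ii)] A set $P\subseteq\re^m$ is a Pareto front if and only if
it is semialgebraic and has no distinct points with $v\le v'$.
It is a set of weakly Pareto values if and only if
it is semialgebraic and has no points with $v<v'$.
If $P\ne\emptyset$, then $\dim P+1$ variables suffice in both cases.

\item[(iii)] A set $W\subseteq\re^m_+\setminus\{0\}$ is a proper weight set
if and only if it is a convex semialgebraic cone, possibly empty.
In this case $m$ variables suffice.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity follows from the definitions and the Tarski--Seidenberg theorem.

(i) Apply Theorem~\ref{thm:reform} to the identity objective on $K=U$.
It gives $F(\re^{m+1})=U$. Now let $U$ be closed.
If $U=\re^m$, use the identity map.
Otherwise, $v-te\notin U$ for each $v$ and all large $t$, so $U=\partial U+\re^m_+$.
Apply Theorem~\ref{thm:reform} to $K=\partial U$, whose dimension is at most $m-1$.

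(ii) If $P=\emptyset$, use the objective $(x_1,\ldots,x_1)$.
Otherwise, apply Theorem~\ref{thm:reform} to the identity objective on $K=P$.

(iii) By (i), it is enough to find a closed epigraph set $U$ whose proper weight set is $W$.
If $W=\emptyset$, take $U=\re^m$. Otherwise, let $\Delta:=\{w\ge0:\ e^Tw=1\}$,
and write $W\cap\Delta$ as a finite union of locally closed semialgebraic sets $X_i$.
On $X_i$, let $\psi_i(w):=1/\dist(w,\cl X_i\setminus X_i)$,
which is taken as $0$ if $X_i$ is closed. Let $\psi_i:=+\infty$ outside $X_i$.
Then $\psi:=\min_i\psi_i$ is nonnegative, semialgebraic and lower semicontinuous,
and it is finite exactly on $W\cap\Delta$.

The convex hull of the epigraph of $\psi$ is closed.
To see this, write the terms of a convergent sequence in it as convex combinations
of $m+1$ points of the epigraph, and pass to a subsequence along which the weights converge.
Points whose weights have positive limits stay bounded.
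The other points contribute zero to the limit of the $w$-coordinate,
and a nonnegative amount to the limit of the last coordinate.
So this convex hull is the epigraph of a lower semicontinuous convex function $\hat\psi$.
Since $W$ is convex, $\hat\psi$ is finite exactly on $W\cap\Delta$. Let
\[
U:=\{v\in\re^m:\ w^Tv\ge-\psi(w)\ \text{ for all } w\in W\cap\Delta\}.
\]
This set is closed and semialgebraic, it contains $0$, and $U+\re^m_+=U$.
On $\Delta$, the affine minorants of $\psi$ are the functions $w\mapsto-w^Tv$ with $v\in U$.
Their supremum is $\hat\psi$. Hence $\inf_{v\in U}w^Tv=-\hat\psi(w)$ for $w\in\Delta$,
and this is finite if and only if $w\in W$.
\end{proof}

The numbers of variables in item (i) cannot be lowered.

\begin{proposition}
Let $m\ge2$. An unconstrained MOP whose epigraph set is
$\{v>0:\ v_1\cdots v_m\ge1\}$ has at least $m$ variables.
One whose epigraph set is $\{v>0:\ v_1\cdots v_m>1\}$ has at least $m+1$ variables.
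\end{proposition}

\begin{proof}
Let $H\subseteq\cpx^m$ be the irreducible hypersurface $v_1\cdots v_m=1$.
Every polynomial map into $H$ is constant.
The set $H_+$ of its positive real points is Zariski dense in $H$.
Let $f:\re^n\to\re^m$ have one of the two epigraph sets.
For $v\in H_+$ and $\eps>0$, there is $x_\eps$ with $0<f(x_\eps)\le v+\eps e$.
The entries of $f(x_\eps)$ have product at least $1$, so $f(x_\eps)\to v$ as $\eps\to0$.
Thus $f$ is nonconstant, and the Zariski closure of $f(\cpx^n)$ contains $H$.
This closure is irreducible and cannot equal $H$.
So $f$ is dominant and $n\ge m$.

For the second set, suppose $n=m$. No $v\in H_+$ is attained, so $\|x_\eps\|\to\infty$.
Hence $H$ is a component of the hypersurface $S_f$ in Theorem~\ref{thm:Jel}.
A point of $H$ that lies on no other component then lies on
a nonconstant polynomial curve contained in $H$. This is a contradiction.
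\end{proof}

\section{Convex objective sets}\label{sc:convex}

For convex polyhedra and their interiors, the following theorem is contained in \cite{FGU},
where the least possible number of variables is also studied.

\begin{theorem}\label{thm:convex}
A nonempty convex semialgebraic set $S$ is a polynomial image if and only if
every linear function that is bounded on $S$ is constant on $S$.
\end{theorem}

\begin{proof}
A polynomial that is bounded on $\re^n$ is constant. This gives the necessity.
For the converse, we pass to the affine hull of $S$.
So we can assume that $O:=\inte S\subseteq\re^m$ is nonempty and that
no nonzero linear function is bounded on $O$.
By Corollary~\ref{cor:tool}, it suffices to prove the following claim.

{\it For each such open convex semialgebraic set $O$, there is an absorbing family
that contains, for all $z\in\cl O$ and $v\in O$,
an escape curve from $z$ with initial velocity $v-z$.}

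We use induction on $m$. The case $m=0$ is trivial.
For $m\ge1$ the set $O$ is unbounded, so it has a recession direction.
We can assume it is the last coordinate direction.
Let $O'$ be the projection of $O$ to the first $m-1$ coordinates.
It satisfies the same assumptions, so it has a family $\Gamma'(a',t)$ as in the claim.
For $y\in O'$, let
\[
\phi(y):=\max\big\{0,\ \inf\{h:\ (y,h)\in O\}\big\}.
\]
This function is finite, semialgebraic and upper semicontinuous.
We have $(y,h)\in O$ whenever $y\in O'$ and $h>\phi(y)$.
For each $r$, the number $\sup_{\|a'\|\le r}\phi(\Gamma'(a',t))$
is defined and finite for all large $t$.
By (F2), it is at most $t^L$ for large $t$, where $L\ge2$ does not depend on $r$.
Therefore,
\[
\Gamma(a',b,t):=\big(\Gamma'(a',t),\ b_0+b_1t+\cdots+b_Lt^L+t^{L+1}\big)
\]
is an absorbing family for $O$.

Given $z$ and $v$, choose $a'$ as in the claim for their projections.
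For $\Lambda\ge0$, the family contains the curve
\[
\gamma_\Lambda(t):=\big(\Gamma'(a',t),\ z_m+(v_m-z_m)t+\Lambda t^L+t^{L+1}\big),
\]
which starts at $z$ with velocity $v-z$. Let $B(v,\eta)\subseteq O$.
By convexity, $O$ contains $B((1-t)z+tv,\eta t)$ for $0<t\le1$.
Since $\gamma_0(t)=(1-t)z+tv+O(t^2)$, there is $t_0>0$ with
$\gamma_0(t)\in O$ for $0<t\le t_0$. The same then holds for every $\gamma_\Lambda$.
On $[t_0,\infty)$, the function $\phi(\Gamma'(a',t))/t^L$ is bounded.
So $\gamma_\Lambda(t)\in O$ for all $t\ge t_0$, if $\Lambda$ is large enough.
\end{proof}

\begin{example}
Every nonempty convex semialgebraic cone is a polynomial image.
This includes the cone of polynomials of degree at most $k$ that are nonnegative
on a semialgebraic set, and the corresponding moment cone.
The theorem also applies to every nonempty convex semialgebraic set of the form
$\{(y,h):\ h\ge g(y)\}$ with $g$ finite on $\re^{m-1}$,
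although its recession cone may be a single ray.
\end{example}

\section{Objective sets that are regular at infinity}\label{sc:regular}

Let $c_1,\ldots,c_s$ be nonconstant polynomials on $\re^m$, where $s\ge0$.
Let $d_j$ be the degree of $c_j$ and let $h_j$ be its homogeneous part of degree $d_j$.
In this section, we write
\[
K:=\{v:\ c_j(v)\ge0\ \forall j\},\qquad
K^\circ:=\{u:\ \|u\|=1,\ h_j(u)\ge0\ \forall j\}.
\]
The set $K^\circ$ is the one used in \cite{NY} for detecting unboundedness.
Its image in $\re\mathbb{P}^{m-1}$ is denoted by $K^\circ/\pm$.
For $u\in K^\circ$, let $J(u):=\{j:\ h_j(u)=0\}$.

\begin{definition}
The tuple $(c_j)$ is {\it regular at infinity} if, for each $u\in K^\circ$,
the gradients $\nabla h_j(u)$ with $j\in J(u)$ are linearly independent.
\end{definition}

\begin{theorem}\label{thm:regular}
Let $(c_j)$ be regular at infinity. Let $S\subseteq\re^m$ be a nonempty semialgebraic set
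whose interior is connected and dense in $S$. Assume that, outside some ball,
$S$ contains $\{v:\ c_j(v)>0\ \forall j\}$ and is contained in $K$.
Then $S$ is a polynomial image if and only if
$K^\circ/\pm$ is nonempty and connected.
\end{theorem}

The proof is given in Subsection~\ref{ssc:proof}.
We write $O:=\inte S$. We can assume $O\ne\re^m$,
and we let $\delta(v):=\dist(v,\re^m\setminus O)$.

\subsection{Wide curves}

\begin{definition}
A polynomial curve $\gamma$ is {\it wide} if there is $\eta>0$ such that
$B(\gamma(T),\eta T)\subseteq O$ for all large $T$.
A set $Z$ {\it escapes along} $\gamma$ if there is $D$ such that
each $z\in Z$ has an escape curve of the form
\begin{equation}\label{along}
\gamma(T(t))+E(t),\qquad \deg E<\deg T\le D.
\end{equation}
Here $E$ is a polynomial curve and $T$ is a nonconstant polynomial with
positive leading coefficient. Both may depend on $z$.
The curve $T\mapsto T\theta$ is called the {\it ray} $\theta$.
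\end{definition}

\begin{lemma}\label{lm:wide}
If $S$ escapes along a wide curve $\gamma$, then $S$ is a polynomial image.
\end{lemma}

\begin{proof}
Let $M:=D!$. In \eqref{along}, substitute $\lambda t^{M/\deg T}$ for $t$,
with a suitable $\lambda>0$. Then $T$ becomes monic of degree $M$, and $\deg E<M$.
All curves of this form make up a polynomial family,
whose parameters are the remaining coefficients of $T$ and $E$.
It is absorbing because $\gamma$ is wide. Now apply Corollary~\ref{cor:tool}.
\end{proof}

The next lemma changes the way a set escapes, while keeping the degrees bounded.
In item (ii), the curves come back from far away and leave in another direction.

\begin{lemma}\label{lm:change}
Let $\gamma_1,\gamma_2$ be polynomial curves that satisfy one of the following.
\begin{itemize}
\item[(i)] There are $\eta,R>0$ such that, for all $T_1\ge R$ and $T_2\ge0$,
\[
B\big(\gamma_1(T_1)+\gamma_2(T_2)-\gamma_2(0),\ \eta(T_1+T_2)\big)\subseteq O.
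\]
\item[(ii)] Both curves are wide, $\gamma_1(T)=\gamma_2(-T)$, and $\gamma_2(\re)\subseteq O$.
\end{itemize}
Then every set that escapes along $\gamma_1$ also escapes along $\gamma_2$.
\end{lemma}

\begin{proof}
Let $G=\gamma_1\circ T+E$ be one of the given escape curves.
Their degrees are bounded. By (F2), there is an integer $k$, independent of $G$,
such that $k>\deg G$ and $\delta(G(t))\ge t^k$ for all small $t>0$.
Consequently,
\begin{equation}\label{margin}
\inf_{0<t\le t_1}\delta(G(t))/t^k>0\quad\text{for every } t_1>0.
\end{equation}
The numbers $t_1$ and $\eps$ below may depend on $G$.

(i) Choose $t_1$ such that $T(t)\ge R$ and $\|E(t)\|<\eta T(t)$ for $t\ge t_1$. Let
\[
\tilde G(t):=G(t)+\gamma_2(\eps t^k)-\gamma_2(0).
\]
For every $\eps>0$, the assumption gives $\tilde G(t)\in O$ for $t\ge t_1$.
On $[0,t_1]$, the norm of $\tilde G-G$ is at most a constant times $\eps t^k$, when $\eps\le1$.
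By \eqref{margin}, $\tilde G$ is an escape curve for small $\eps$.
It has the form \eqref{along} for $\gamma_2$, with the polynomial $\eps t^k$ in place of $T$.

(ii) By compactness, there is $\eta>0$ with $B(\gamma_2(T),\eta(1+|T|))\subseteq O$
for all $T\in\re$. Choose $t_1$ such that $\|E(t)\|\le\eta T(t)$ for $t\ge t_1$.
With $\tau(t):=1-\eps t^k$, let
\[
\tilde G(t):=\gamma_2\big(-\tau(t)T(t)\big)+\tau(t)E(t).
\]
For $t\ge t_1$ we have $\|\tau E\|\le\eta|\tau T|$, so $\tilde G(t)\in O$.
On $[0,t_1]$ we argue as in (i).
The polynomial $-\tau T$ has positive leading coefficient, and
$\deg(\tau E)<\deg(\tau T)\le k+D$.
\end{proof}

\subsection{Bounded parts}

Approximating paths inside a semialgebraic set by polynomial paths with
prescribed jets is a technique used in \cite{FUball}.
We need it with uniform degrees and with control on the whole half line.

\begin{lemma}\label{lm:bounded}
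If $O$ is connected and the ray $\theta$ is wide, then
every compact set $X\subseteq\cl O$ escapes along the ray $\theta$.
\end{lemma}

\begin{proof}
Take $\varphi_i,X_i$ as in Theorem~\ref{thm:rect}.
Each $\varphi_i^{-1}(O)$ is open and is a union of quadrants.
So each of its points lies in the closure of an open orthant contained in it.
Every point of $X$ is a limit of points of $O\cap\bigcup_i\varphi_i(X_i)$.
By compactness, $X$ is covered by finitely many sets $\varphi_i(X_i\cap\cl Q)$,
where $Q$ is an open orthant with $\varphi_i(Q)\subseteq O$.
After changing signs of coordinates, it suffices to treat a set $\varphi(Y)$,
where $\varphi$ is analytic, $Y\subseteq\re^m_+$ is compact,
and $\varphi(y)\in O$ for all $y>0$.

On $Y\times[0,1]$, the function $\delta(\varphi(y+te))$ can vanish only if $t=0$.
Enlarging $Y$, we can assume it is a cube.
The subanalytic \L ojasiewicz inequality \cite[Theorem~6.4]{BM} gives
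$\kappa>0$ and an integer $L$ such that
\begin{equation}\label{cusp}
\delta(\varphi(y+te))\ge\kappa t^L\quad\text{on } Y\times[0,1].
\end{equation}
Let $j_y(t)$ be the Taylor polynomial of degree $L$ of $t\mapsto\varphi(y+te)$ at $t=0$.

Fix $y_0\in Y$. Choose $\eta,R>0$ with $B(T\theta,\eta T)\subseteq O$ for $T\ge R$.
By \eqref{cusp}, $\delta(j_{y_0}(t))\ge\kappa t^L/2$ for small $t>0$.
Since $O$ is connected, there is a continuous path $P_0$ on $[0,1]$ that
equals $j_{y_0}$ near $0$, lies in $O$ for $t>0$, and ends at $R\theta$.
Approximate the continuous function $(P_0-j_{y_0})/t^{L+1}$ uniformly by a polynomial.
This gives a polynomial curve $P_1$ and $\kappa_1>0$ such that
\[
P_1\equiv j_{y_0}\ \ (\mathrm{mod}\ t^{L+1}),\qquad
\delta(P_1(t))\ge\kappa_1t^L\ \text{ on }[0,1],\qquad
\|P_1(1)-R\theta\|<\eta R.
\]
Choose $\lambda\in(0,1)$ such that $\|P_1(t)-R\theta\|<\eta R$ for $|t-1|\le\lambda$.
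Let $P(t):=P_1(t)+t^k\theta$, with $k>\max\{L,\deg P_1\}$.
For large $k$, this is an escape curve, for the following reasons.
\begin{itemize}
\item If $0<t\le1-\lambda$, then $\|t^k\theta\|<\kappa_1t^L$.
\item If $|t-1|\le\lambda$, then $P(t)\in B((R+t^k)\theta,\eta R)$.
\item If $t\ge1+\lambda$, then $t^k\ge R$ and $\|P_1(t)\|<\eta t^k/2$.
\end{itemize}

For $y\in Y$, let $G_y:=P+j_y-j_{y_0}$. Then $G_y(0)=\varphi(y)$.
On $[0,1]$, the norm of $G_y(t)-\varphi(y+te)$ is at most a constant times $t^{L+1}$,
uniformly in $y$. By \eqref{cusp}, there is $t_0>0$ with $G_y(t)\in O$
for $0<t\le t_0$ and all $y\in Y$.
On $[t_0,\infty)$, the function $\delta(P(t))/t^k$ has a positive lower bound.
So $G_y(t)\in O$ for all $t\ge t_0$, if $y$ is close to $y_0$.
These curves have the form \eqref{along} with $T=t^k$.
Finitely many such neighborhoods cover $Y$, so the degrees are bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}\label{ssc:proof}

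Consider the open cone
\[
\Omega:=\{u\ne0:\ h_j(u)>0\ \forall j\},
\]
with connected components $\Omega_1,\ldots,\Omega_r$.
Near $u\in K^\circ$, the functions $h_j$ with $j\in J(u)$ are part of a coordinate system.
So $u$ lies in the closure of exactly one $\Omega_i$.
Hence $K^\circ$ is the disjoint union of the compact sets
$K^\circ_i:=K^\circ\cap\cl\Omega_i$.

If $C\subseteq\Omega$ is compact, then $TC\subseteq O$ for all large $T$.
So every ray $\theta\in\Omega$ is wide.
Every limit direction of $K$ lies in $K^\circ$, and therefore $S_\infty=K^\circ/\pm$.
The necessity now follows from Theorem~\ref{thm:FU}.
We prove the sufficiency in four steps.

\medskip\noindent
{\it Step 1: the shape of $S$ near a direction.}
Let $u\in K^\circ$ and $J:=J(u)$.
Choose $w$ with $\nabla h_j(u)^Tw>0$ for $j\in J$.
Choose a closed ball $N$ with center $u$ and radius $\varrho<1/2$, on which
\[
\nabla h_j^Tw>0\ \ (j\in J),\qquad h_j>0\ \ (j\notin J).
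\]
Rescale $w$ so that $\|w\|<\varrho/3$. Then $u+\mu w\in\Omega$ for $0<\mu\le1$.
We claim that there are $\eta,R>0$ such that
\begin{equation}\label{wedge}
B(\alpha u+\beta w,\ \eta\beta)\subseteq O\quad
\text{whenever } \beta\ge R,\ \alpha\ge\beta/2.
\end{equation}
Choose $\eta<\varrho/6$ and $\kappa>0$ such that, on $N$ and for $\|\xi\|\le\eta$,
we have $\nabla h_j^T(w+\xi)\ge\kappa$ for $j\in J$ and $h_j\ge\kappa$ for $j\notin J$.
For $v=\alpha u+\beta(w+\xi)$, the point $v/\alpha$ lies in $N$.
The mean value theorem gives $h_j(v)\ge\kappa\beta\alpha^{d_j-1}$ for $j\in J$,
while $h_j(v)\ge\kappa\alpha^{d_j}$ for $j\notin J$.
For $\alpha\ge1$, the difference $|c_j(v)-h_j(v)|$ is at most a constant times $\alpha^{d_j-1}$.
So all $c_j(v)$ are positive if $R$ is large.
Since $\|v\|\ge R/4$, this proves \eqref{wedge}.

\medskip\noindent
{\it Step 2: distant points escape along rays.}
Keep the notation of Step~1, and let $\theta:=u+w$.
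For $j\in J$ and $y=u+\mu w$ with $0\le\mu\le1$, Euler's identity gives
\[
\nabla h_j(y)^T\theta=d_jh_j(y)+(1-\mu)\nabla h_j(y)^Tw>0.
\]
So $\nabla h_j^T\theta>0$, for all $j\in J$, on a compact convex neighborhood
$C\subseteq N$ of the segment $[u,\theta]$.
There is $T_0$ such that, on $TC$ with $T\ge T_0$,
we have $\nabla c_j^T\theta>0$ for $j\in J$ and $c_j>0$ for $j\notin J$.
We take $T_0$ so large that these sets lie outside the ball in the theorem.
Let $z\in S\cap TC$ with $T\ge T_0$. Then $z+t\theta\in(T+t)C$ and $c_j(z)\ge0$.
Hence $c_j(z+t\theta)>0$ for all $j$ and $t>0$, so $z+t\theta$ is an escape curve.

The set $K^\circ$ is compact and contains all limit directions of $S$.
So, outside a ball, $S$ is a finite union of sets,
each of which escapes along a ray in $\Omega$.

\medskip\noindent
{\it Step 3: a set that escapes along one ray in $\Omega$ escapes along all of them.}
If the segment $[\theta_1,\theta_2]$ lies in $\Omega$,
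then the two rays satisfy Lemma~\ref{lm:change}(i).
So we can pass between any two rays in the same $\Omega_i$.
Since $K^\circ/\pm$ is connected, it remains to pass from $\Omega_{i'}$ to $\Omega_i$
when there is $u\in K^\circ_i$ with $-u\in K^\circ_{i'}$.

For such $u$, every $h_j$ of odd degree vanishes at $u$.
By regularity, we can move $u$ slightly so that these $h_j$ still vanish
and all $h_j$ of even degree are positive.
After normalization, $u$ and $-u$ remain in $K^\circ_i$ and $K^\circ_{i'}$.
Now $J(u)=J(-u)$, and $\nabla h_j(-u)=\nabla h_j(u)$ for $j\in J(u)$.
Therefore, \eqref{wedge} holds for both $u$ and $-u$ with the same $w,\eta,R$. Let
\[
\theta_+:=u+w\in\Omega_i,\qquad \theta_-:=-u+w\in\Omega_{i'}.
\]
Since $O$ is connected, there is a polynomial curve $P$ with
$P([-1,1])\subseteq O$ and $P(\pm1)=R\theta_\pm$.
Choose $\lambda\in(0,1/2)$ such that $\|P(T)-R\theta_\pm\|<\eta R$ for $|T\mp1|\le\lambda$.
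For $2k>\deg P$, let
\[
\gamma(T):=P(T)+T^{2k}(Tu+w).
\]
For large $k$ we have $\gamma(\re)\subseteq O$, for the following reasons.
\begin{itemize}
\item On $|T|\le1-\lambda$, the curve $\gamma$ tends to $P$ uniformly as $k\to\infty$.
\item For $\big||T|-1\big|\le\lambda$, apply \eqref{wedge} to $\pm u$ with
$\alpha=R+|T|^{2k+1}$ and $\beta=R+T^{2k}$.
\item For $|T|\ge1+\lambda$, apply \eqref{wedge} to $\pm u$ with
$\alpha=|T|^{2k+1}$ and $\beta=T^{2k}$.
Here $\beta\ge R$ and $\|P(T)\|<\eta\beta/2$.
\end{itemize}
The last item also shows that $\gamma$ and $\gamma^-(T):=\gamma(-T)$ are wide.
So the pair $(\gamma^-,\gamma)$ satisfies Lemma~\ref{lm:change}(ii).

For $T_1,T_2\ge0$, we have
\[
T_1\theta_++\gamma(T_2)=\alpha u+\beta w+P(T_2),\qquad
\alpha=T_1+T_2^{2k+1},\quad \beta=T_1+T_2^{2k}.
\]
Here $\alpha\ge\beta-1$ and $\beta\ge T_1+T_2-1$.
Since $\deg P<2k$, we have $\|P(T_2)\|+\|\gamma(0)\|\le\eta\beta/2$ once $\beta$ is large.
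By \eqref{wedge}, the ray $\theta_+$ and the curve $\gamma$ satisfy
Lemma~\ref{lm:change}(i) in either order. The same holds for $\theta_-$ and $\gamma^-$.
So we can pass from $\theta_-$ to $\gamma^-$, then to $\gamma$, and then to $\theta_+$.

\medskip\noindent
{\it Step 4: conclusion.}
Since $K^\circ\ne\emptyset$, there is $\theta\in\Omega$.
By Steps 2 and 3, the part of $S$ outside a ball escapes along the ray $\theta$.
By Lemma~\ref{lm:bounded}, so does the rest of $S$.
Lemma~\ref{lm:wide} completes the proof. \qed

\subsection{Generic inequalities}

\begin{corollary}\label{cor:generic}
Let $(c_j)$ be regular at infinity, and assume that the gradients of
the active constraints are linearly independent at each point of $K$.
Both conditions hold for generic polynomials of given degrees.
Then $K$ is a polynomial image if and only if $K$ is connected and
$K_\infty=K^\circ/\pm$ is nonempty and connected.
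In this case $K$ is a polynomial image of $\re^{m+1}$.
\end{corollary}

\begin{proof}
The genericity follows from Bertini's theorem.
Near each of its points, $K$ is diffeomorphic to
a product of a closed orthant and a Euclidean space.
So $\inte K$ is dense in $K$, and it is connected if $K$ is.
Polynomial images are connected.
Now apply Theorems~\ref{thm:regular} and \ref{thm:dim}.
\end{proof}

\begin{example}
(i) The set $\{v\in\re^2:\ v_1v_2(v_1+v_2)\ge-1\}$ is connected.
Its set $K^\circ$ consists of three arcs, which together cover $\re\mathbb{P}^1$.
So it is a polynomial image. More generally, for one generic inequality of odd degree,
$K$ is a polynomial image if and only if it is connected.

(ii) The set $\{v\in\re^2:\ v_1v_2(v_1^2-v_2^2)\ge-1\}$ is also connected.
It is not a polynomial image, because $K^\circ/\pm$ has two components.

(iii) Let $m\ge2$ and let $C\subseteq\re^m$ be compact and semialgebraic.
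By Theorem~\ref{thm:regular} with $s=0$,
the set $\re^m\setminus C$ is a polynomial image if and only if it is connected.
\end{example}

Regularity at infinity cannot be omitted from Theorem~\ref{thm:regular}.

\begin{example}\label{ex:irregular}
Let $K=\{v_1\ge0,\ v_2\ge0,\ (v_2-1)(v_2-2)\ge0\}$ and $S=K\cup([0,1]\times[1,2])$.
The interior of $S$ is connected and dense, and $K^\circ$ is a quarter circle.
Regularity fails at $u=(1,0)$. For $g(v):=(v_1,v_1v_2)$, the set $g(S)_\infty$
consists of the lines with slopes in $[0,1]\cup[2,\infty]$, so it is disconnected.
By Theorem~\ref{thm:FU}, $g(S)$ is not a polynomial image. Hence neither is $S$.
\end{example}

\section{Conclusions and discussions}\label{sc:con}

The Pareto front, the epigraph set and the proper weight set of a polynomial MOP
do not reveal whether the problem has constraints.
We have characterized all three and found the number of variables needed for epigraph sets.
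In particular, any further structural theorem about these sets
must assume more than polynomiality and the absence of constraints.
The objective set is more rigid. We have characterized it among convex sets
and among sets given by generic inequalities.

Three problems remain. The first is Gamboa's problem for sets that are degenerate at infinity,
as in Example~\ref{ex:irregular}.
If $S=f(\re^n)$, then any two points of $S$ lie on a polynomial curve in $S$
of degree at most $\deg f$.

\begin{question}
Let $S$ be a semialgebraic set that contains balls of arbitrarily large radius.
Suppose any two of its points lie on a polynomial curve in $S$ of uniformly bounded degree.
Is $S$ a polynomial image?
\end{question}

The interior of a polynomial image can be disconnected,
while our escape curves stay inside the interior.

\begin{question}
What replaces Theorem~\ref{thm:regular} when $\inte S$ is not connected?
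\end{question}

Finally, the degrees in our construction depend on elimination
and on \L ojasiewicz exponents.

\begin{question}
How small can the degree of $F$ in Theorem~\ref{thm:reform} be,
if more variables are allowed?
\end{question}

\end{document}
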